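\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}

\title{No-regret Non-convex Online Meta-Learning\\ by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online meta-learning, a learner meets tasks one at a time and maintains an initialization from which each can be learned quickly. Zhuang, Wang, Yu and Lu proved that, for non-convex losses and stochastic gradients, AdaGrad-Norm has polylogarithmic local regret in this model when the window is proportional to the horizon, whatever its hyperparameters. We give a short proof of their theorem for all window lengths and parameter values. After a change of sign and a shift, the window-averaged losses are nonnegative and nondecreasing in time, as is the AdaGrad accumulator. The descent inequality then telescopes along every sample path, and it remains only to take an expectation. The resulting bound is also stronger: it has no logarithmic factor, and it depends on the failure probability as $1/\delta$ instead of $1/\delta^2$.
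\end{abstract}

\section{Introduction}
\label{sec:intro}

Gradient-based meta-learning~\cite{maml} looks for a parameter vector that becomes a good model for a new task after a gradient step on that task's data. Finn et al.~\cite{oml} studied a sequential version of this problem under strong convexity. Zhuang et al.~\cite{zhuang} removed convexity. They measured performance by the local regret of Hazan et al.~\cite{hazan}, and their main theorem bounds this regret for AdaGrad-Norm~\cite{ward} with arbitrary hyperparameters.

The difficulty in that theorem is that the step-size depends on the stochastic gradient it multiplies. Following Ward et al.~\cite{ward}, the proof in~\cite{zhuang} introduces a surrogate step-size determined by the past, estimates the error of the substitution, and then removes random weights from the resulting sum. Surrogates also appear in the extension to dynamic local regret by Nazari and Khorram~\cite{nazari}, and in the simplified analyses of AdaGrad in~\cite{defossez,wang}.

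For a single bounded objective, a shorter route is known: divide the descent inequality by the step-size and sum by parts. It was used by Levy, Kavis and Cevher~\cite{storm,kavis}. Its simplest form that we know, and the work closest to ours, is Liu's in-expectation analysis~\cite[Theorem~4.2]{liu}, which also has no logarithmic factor. These results concern a fixed function and do not cover the changing losses of~\cite{zhuang}.

We take the division by the step-size from these works. Our contribution is a monotone shift of the losses, which handles the changing step-size and the changing objective in one comparison. With it, neither a summation by parts nor a separate estimate of the accumulated drift is needed. Sections~\ref{sec:background} and~\ref{sec:problem} fix the model. Section~\ref{sec:algo} states and proves the theorem, Section~\ref{sec:compare} compares the proof with earlier ones, and Section~\ref{sec:conc} concludes.

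\medskip
\noindent\textbf{Notation.} Vectors are bold, and $\|\cdot\|$ is the Euclidean norm or the induced operator norm. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz. Such a function $f$ satisfies the descent inequality~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}
\label{eq:descent}
f(\bv)\le f(\bu)+\langle\nabla f(\bu),\bv-\bu\rangle+\frac{\beta}{2}\|\bv-\bu\|^2~.
\end{equation}
This and the inequalities of Jensen and Markov are the only results we quote.

\section{Background}
\label{sec:background}

We recall the protocol of~\cite{oml,zhuang}. At round $t$ the learner holds a meta-learner $\bw_t\in\R^d$ and meets a task with training data $\mathcal{D}^{tr}_t$ and test data $\mathcal{D}^{ts}_t$. Given a loss $\ell$, write
\[
\hat f_t(\bw)\triangleq\E_{\bx,y\sim\mathcal{D}^{tr}_t}[\ell(\bw,\bx;y)]~,\qquad
f_t(\bw)\triangleq\E_{\bx,y\sim\mathcal{D}^{ts}_t}[\ell(\bw,\bx;y)]~.
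\]
The learner adapts by one gradient step of size $\alpha\ge0$ on the training data and is evaluated on the test data. It therefore pays $\ell_t(\bw_t)$, where
\[
\ell_t(\bw)\triangleq f_t(\bU_t(\bw))~,\qquad \bU_t(\bw)\triangleq\bw-\alpha\nabla\hat f_t(\bw)~.
\]
An online algorithm then chooses $\bw_{t+1}$.

\section{Problem Formulation}
\label{sec:problem}

Fix a horizon $T$ and a window length $1\le m\le T$, and put $\ell_i\equiv0$ for $i\le0$. The local regret~\cite{hazan} measures how far each iterate is from being stationary for the average of the latest $m$ losses:
\[
\mathcal{R}_m(T)\triangleq\sum_{t=1}^T\|\nabla F_t(\bw_t)\|^2~,\qquad
F_t\triangleq\frac1m\sum_{i=t-m+1}^{t}\ell_i~.
\]
Our $F_t$ is the $F_{t,m}$ of~\cite{zhuang}. By definition,
\begin{equation}
\label{eq:window}
F_0=0~,\qquad F_t-F_{t-1}=\frac{\ell_t-\ell_{t-m}}{m}~.
\end{equation}

\section{Algorithm \& Theoretical Guarantees}
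\label{sec:algo}

\subsection{Stochastic Gradients and the Algorithm}

At round $t$ the learner draws a stochastic gradient $\bg_{t,i}=\bg_i(\bw_t,\xi_{t,i})$ of each loss $\ell_i$ in the window, with $\bg_{t,i}=0$ for $i\le0$. Let $\E_t$ denote expectation conditioned on all samples drawn before round $t$. The conditions on the noise are those of~\cite{zhuang}.

\begin{assumption}
\label{ass:sg}
For every $t$ and all $i,j\in\{t-m+1,\ldots,t\}$:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\E_t[\bg_{t,i}]=\nabla\ell_i(\bw_t)$;
\item $\E_t\|\bg_{t,i}-\nabla\ell_i(\bw_t)\|^2\le\sigma^2$;
\item $\E_t\langle\bg_{t,i},\bg_{t,j}\rangle=\langle\E_t[\bg_{t,i}],\E_t[\bg_{t,j}]\rangle$ if $i\ne j$.
\end{enumerate}
\end{assumption}

Algorithm~\ref{algo:adagrad} updates the meta-learner along the average of these gradients.

\begin{algorithm}[ht]
\caption{AdaGrad-Norm on the sliding window~\cite{ward,zhuang}}
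\label{algo:adagrad}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\bw_1\in\R^d$, $b_1>0$, $\eta>0$
\FOR{$t=1,\ldots,T$}
\STATE $\bG_t\leftarrow\frac1m\sum_{i=t-m+1}^{t}\bg_{t,i}$
\STATE $b_{t+1}\leftarrow\sqrt{b_t^2+\|\bG_t\|^2}$
\STATE $\bw_{t+1}\leftarrow\bw_t-\frac{\eta}{b_{t+1}}\bG_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis}

The conditions on the loss are also those of~\cite{zhuang}.\footnote{That paper writes $\mathcal{K}$ for the domain without specifying it. Its updates are unprojected, so we take $\mathcal{K}=\R^d$. Nothing changes for an open convex $\mathcal{K}$ that contains the iterates and is mapped into itself by each $\bU_t$.}

\begin{assumption}
\label{ass:loss}
For each $(\bx,y)$, the function $\ell(\cdot,\bx;y)$ is twice differentiable, $L$-Lipschitz and $\beta$-smooth, has an $H$-Lipschitz Hessian, and is at most $M$ in absolute value.
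\end{assumption}

The chain rule transfers these bounds to the adapted losses. The calculation is that of~\cite{oml,zhuang}, and we give it in full in the Appendix.

\begin{lemma}
\label{lm:property}
Let $L'\triangleq(1+\alpha\beta)L$ and $\beta'\triangleq\alpha LH+(1+\alpha\beta)^2\beta$. Under Assumption~\ref{ass:loss}, each $\ell_t$ is $\beta'$-smooth and satisfies $|\ell_t|\le M$ and $\|\nabla\ell_t\|\le L'$. The same holds for each average $F_t$.
\end{lemma}

Inequality~\eqref{eq:original} below is Theorem~1 of~\cite{zhuang}, with its exact constants. We obtain it from the stronger bound~\eqref{eq:mean}.

\begin{thm}
\label{thm:main}
Suppose that Assumptions~\ref{ass:sg} and~\ref{ass:loss} hold. For any $b_1,\eta>0$ and $1\le m\le T$, let
\[
C\triangleq\frac{4MT}{\eta m}+\frac{\eta\beta'+4\sigma/\sqrt m}{2}\,
\ln\left(1+\frac{2(\sigma^2/m+L'^2)T}{b_1^2}\right),\qquad
c\triangleq\min\left\{C,\ \frac{4MT}{\eta m}+\eta\beta'\right\}.
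\]
Then Algorithm~\ref{algo:adagrad} satisfies
\begin{equation}
\label{eq:mean}
\E[\mathcal{R}_m(T)]\le c^2+b_1c+\sigma c\sqrt{T/m}~.
\end{equation}
In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:original}
\mathcal{R}_m(T)\le\frac{48C^2}{\delta^2}+\frac{8b_1C}{\delta}+\frac{8\sigma C\sqrt T}{\delta^{3/2}\sqrt m}~.
\end{equation}
\end{thm}

The noise enters only through the first two moments of $\bG_t$. These are also computed in the Appendix, as in~\cite{zhuang}.

\begin{lemma}
\label{lm:moments}
Under Assumption~\ref{ass:sg}, $\E_t[\bG_t]=\nabla F_t(\bw_t)$ and $\E_t\|\bG_t\|^2\le\|\nabla F_t(\bw_t)\|^2+\sigma^2/m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, define the shifted losses
\[
V_t(\bw)\triangleq\frac1\eta\left(\frac{2Mt}{m}-F_t(\bw)\right).
\]
By~\eqref{eq:window} and $|\ell_i|\le M$, each increment $V_t-V_{t-1}$ takes values in $[0,\frac{4M}{\eta m}]$. Hence, pointwise,
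\begin{equation}
\label{eq:monotone}
0=V_0\le V_1\le\cdots\le V_T\le\frac{4MT}{\eta m}~.
\end{equation}
Apply~\eqref{eq:descent} to $F_t$ with $\bu=\bw_t$ and $\bv=\bw_{t+1}$, and multiply by $b_{t+1}/\eta$:
\begin{align*}
\langle\nabla F_t(\bw_t),\bG_t\rangle
&\le b_{t+1}V_t(\bw_{t+1})-b_{t+1}V_t(\bw_t)+\eta\beta'\,\frac{b_{t+1}^2-b_t^2}{2b_{t+1}}\\
&\le b_{t+1}V_t(\bw_{t+1})-b_tV_{t-1}(\bw_t)+\eta\beta'(b_{t+1}-b_t)~.
\end{align*}
The second line uses only $0<b_t\le b_{t+1}$ and $0\le V_{t-1}\le V_t$. It telescopes, so by~\eqref{eq:monotone}, on every sample path,
\begin{equation}
\label{eq:path}
\sum_{t=1}^T\langle\nabla F_t(\bw_t),\bG_t\rangle\le\frac{4MT}{\eta m}\,b_{T+1}+\eta\beta'(b_{T+1}-b_1)~.
\end{equation}

Second, take expectations. Put
\[
R\triangleq\E[\mathcal{R}_m(T)]\le L'^2T~,\qquad
s\triangleq\sqrt{b_1^2+\sigma^2T/m}~,\qquad
B\triangleq\sqrt{s^2+R}~,
\]
so that $0<b_1\le s\le B<\infty$. By Lemma~\ref{lm:moments}, the left side of~\eqref{eq:path} has mean $R$, and
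$\E[b_{T+1}^2]=b_1^2+\sum_{t=1}^T\E\|\bG_t\|^2\le B^2$. Jensen's inequality gives $\E[b_{T+1}]\le B$, and therefore
\[
R\le KB~,\qquad\text{where}\quad K\triangleq\frac{4MT}{\eta m}+\eta\beta'\left(1-\frac{b_1}{B}\right).
\]
Thus $B^2=s^2+R\le(s+K)B$. It follows that $B\le s+K$ and $R\le K(s+K)$.

Finally, $0\le K\le c$, because $1-b_1/B$ lies in $[0,1]$ and
\begin{equation}
\label{eq:log}
1-\frac{b_1}{B}\le\ln\frac{B}{b_1}\le\frac12\ln\left(1+\frac{(\sigma^2/m+L'^2)T}{b_1^2}\right).
\end{equation}
Since $s\le b_1+\sigma\sqrt{T/m}$, this proves~\eqref{eq:mean}. By Markov's inequality, with probability at least $1-\delta$,
\[
\mathcal{R}_m(T)\le\frac{c^2}{\delta}+\frac{b_1c}{\delta}+\frac{\sigma c\sqrt T}{\delta\sqrt m}~,
\]
and each term is at most the corresponding term of~\eqref{eq:original}.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:compare}

\textbf{The original proof.} The argument of~\cite{zhuang} replaces $b_{t+1}$ by the surrogate $(b_t^2+\|\nabla F_t(\bw_t)\|^2+\sigma^2/m)^{1/2}$. It splits the resulting error in two and applies Young's inequality to each part. One lemma then sums the decrements of the $F_t$, and another bounds $\sum_t\|\bG_t\|^2/b_{t+1}^2$ by an integral. This controls only a randomly weighted regret, so two high-probability events are intersected to remove the weights. In~\eqref{eq:path} the inner products carry no weights, and none of these steps is needed. Only the two routine calculations in the Appendix are retained.

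\medskip
\noindent\textbf{Proofs for a fixed objective.} The arguments of~\cite{storm,kavis,liu} also produce unweighted sums. They estimate the second-order terms in one sum and the function values in another, the latter by summation by parts. Carried over to changing losses, that step would read
\begin{align*}
\sum_{t=1}^Tb_{t+1}\big(F_t(\bw_t)-F_t(\bw_{t+1})\big)
={}&-b_{T+1}F_T(\bw_{T+1})+\sum_{t=1}^T(b_{t+1}-b_t)F_t(\bw_t)\\
&+\sum_{t=1}^Tb_t\big(F_t(\bw_t)-F_{t-1}(\bw_t)\big)~.
\end{align*}
This leaves a boundary term, a step-size term and a drift term to bound. The shift replaces the identity and all three estimates by the comparison $b_tV_{t-1}\le b_{t+1}V_t$. Keeping the term $-b_1$ in~\eqref{eq:path} matters too. Through~\eqref{eq:log}, it recovers the constant $C$ even when $b_1$ is so large that the logarithm in $C$ is close to zero.

\medskip
\noindent\textbf{Other borrowed ideas.} The estimate $\|\bG_t\|^2/b_{t+1}\le2(b_{t+1}-b_t)$ is classical in online learning~\cite{auer}. Bounding a sum of squared gradients by its own square root is a standard way to finish an adaptive analysis~\cite{levy,li,liu}. Potentials weighted by the inverse step-size are familiar from the convex case, where they involve the distance to a minimizer (see, e.g.,~\cite{ene}). The fact that consecutive window averages differ by at most $2M/m$ is already used in~\cite{hazan}.

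\section{Conclusion}
\label{sec:conc}

The regret bound of Zhuang et al.\ follows from one telescoping sum, one expectation and Markov's inequality, under the original assumptions. The proof also shows that the logarithm in that bound is unnecessary. For $m=\Theta(T)$ and any fixed $b_1,\eta>0$, the local regret is $O(1)$ in expectation and $O(1/\delta)$ with probability $1-\delta$, whereas~\eqref{eq:original} gives $O(\delta^{-2}\ln^2T)$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:property}}

\begin{proof}
The gradient and Hessian of $\ell$ have norms at most $L$ and $\beta$. We may therefore differentiate twice under the expectations, so $f_t$ and $\hat f_t$ inherit Assumption~\ref{ass:loss}. In particular, $|\ell_t|\le M$.

The Jacobian $\bJ_t=\bI-\alpha\nabla^2\hat f_t$ of $\bU_t$ is symmetric, has norm at most $1+\alpha\beta$, and is $\alpha H$-Lipschitz. Hence $\bU_t$ is $(1+\alpha\beta)$-Lipschitz. From $\nabla\ell_t(\bw)=\bJ_t(\bw)\nabla f_t(\bU_t(\bw))$ we get $\|\nabla\ell_t\|\le L'$ and
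\[
\|\nabla\ell_t(\bu)-\nabla\ell_t(\bv)\|
\le L\|\bJ_t(\bu)-\bJ_t(\bv)\|+(1+\alpha\beta)\beta\|\bU_t(\bu)-\bU_t(\bv)\|
\le\beta'\|\bu-\bv\|~.
\]
All three bounds are trivial for $t\le0$ and are preserved by averaging.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:moments}}

\begin{proof}
Write $\bG_t=\nabla F_t(\bw_t)+\frac1m\sum_i\be_i$, where $\be_i\triangleq\bg_{t,i}-\nabla\ell_i(\bw_t)$ and $i$ ranges over the window. By Assumption~\ref{ass:sg}(a), each $\nabla\ell_i(\bw_t)$ is determined by the earlier samples and $\E_t[\be_i]=0$. This gives the first claim. By (a) and (c), $\E_t\langle\be_i,\be_j\rangle=0$ for $i\ne j$. All cross terms in $\E_t\|\bG_t\|^2$ therefore vanish, and (b) gives
\[
\E_t\|\bG_t\|^2=\|\nabla F_t(\bw_t)\|^2+\frac1{m^2}\sum_i\E_t\|\be_i\|^2\le\|\nabla F_t(\bw_t)\|^2+\frac{\sigma^2}{m}~.\qedhere
\]
\end{proof}

\end{document}
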